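\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ov}{\overline}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\DLT}{\mathsf{DLOGTIME}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\SiLU}{\mathsf{SiLU}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\round}{round}

\title{A Short Proof that State-Space Models and Mamba\\
Are in Uniform $\TC$ via Closing Exponent Gaps}
\author{Claude}
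\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Li, Liang, Shi and Song that
Selective State-Space Models (SSMs) and Mamba, with $\poly(n)$-bit
floating-point numbers and constantly many layers, lie in $\DLT$-uniform $\TC$.
The proof rests on one identity: shrinking the large gaps between the exponents
in a sum changes the rounded sum only by an explicit power of two. This yields a
single circuit for correctly rounded sums of products. That circuit evaluates
every part of the model, including the whole recurrence and, after range
reduction, $\exp$ and $\log$. Only integer arithmetic in uniform $\TC$ is
imported. We round each state of the recurrence once. We also show that feeding
the rounded state back at every step makes evaluation $\NC$-hard, so the theorem
cannot be read that way unless $\TC=\NC$.
\end{abstract}

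\section{Introduction}

State-space models (SSMs)~\cite{ggr22} and Mamba~\cite{gd23} replace the
attention layers of a Transformer by linear recurrences. Because they carry a
state from token to token, one might expect them to solve sequential problems
that Transformers cannot. Circuit complexity limits this expectation. Merrill,
Petty and Sabharwal~\cite{mps24} placed these models in $\mathsf{L}$-uniform
$\TC$ at logarithmic precision. Chen, Li, Liang, Shi and Song~\cite{cll+24}
extended the bound to polynomial precision and $\DLT$-uniformity.

The proof in~\cite{cll+24} has twelve lemmas, one for each component of the
model, on top of Chiang's floating-point circuits~\cite{chi25}. The shortest
route we know from the literature is to unroll the recurrence as
in~\cite{mps24}, quote Chiang's circuits, and add one for the logarithm. Most of
the work is then inside the quotation. A $p$-bit number can be as large as
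$2^{2^p}$, so an exact sum cannot be written down. To add such numbers, Chiang
partitions them into blocks by a transitive closure, finds the two largest block
sums, and distinguishes three cases, one of them for rounding ties. Products
have a separate circuit, and quotients have another, which uses guard, round and
sticky bits. Table~\ref{tab:compare} summarizes these routes.

\begin{table}[!ht]
\centering
\caption{Proofs that $\poly(n)$-precision SSM and Mamba are in $\DLT$-uniform
$\TC$. All three use the integer arithmetic of~\cite{hab02}.}
\label{tab:compare}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Reference & Floating-point results imported & Further work\\
\hline
\cite{cll+24} & Lemmas 10--12 of \cite{chi25} & twelve component lemmas\\
\hline
\cite{mps24} with \cite{chi25} & Lemmas 10--12 of \cite{chi25} & logarithm, unrolling\\
\hline
This paper & none & Lemmas \ref{lem:gap}--\ref{lem:series}, unrolling\\
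\hline
\end{tabular}
\end{table}

This suggests a question: {\it Can one elementary construction replace both the
component lemmas and the floating-point circuits beneath them?}

It can. We sort the terms of a sum, shrink every large gap between consecutive
exponents, add the resulting short numbers, round, and correct the exponent by a
formula. The circuit forms no blocks, selects no leading terms, and needs no
sticky bits or extra case for ties. Its terms may have fractional coefficients,
so products and quotients need no separate treatment. Our contributions are the
following.
\begin{itemize}
\item We prove the gap-closing identity (Lemma~\ref{lem:gap}) and obtain one
circuit for all rounded sums of products (Lemma~\ref{lem:sop}).
\item We deduce the bounds of~\cite{cll+24} for Selective SSM and Mamba
(Theorems~\ref{thm:ssm} and~\ref{thm:mamba}), for all inputs and weights in the
full exponent range, and their hardness result (Theorem~\ref{thm:hard}).
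\item We resolve an ambiguity in the statement. Chen et al.\ do not say where
the recurrence is rounded, and the proof of their Lemma~B.6 covers one time
step. We treat the convolution form, and the recurrent form with each state
rounded once. If the rounded state is fed back at every step, the bound is false
under their assumption $\TC\neq\NC$ (Proposition~\ref{prop:step}). The main
proof does not use this result.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work. Section~\ref{sec:prelim} fixes
the model. Section~\ref{sec:main} contains the entire proof of the upper bounds.
Section~\ref{sec:hard} derives the hardness result, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Circuit Complexity of Sequence Models.}
Uniform $\TC$ bounds for Transformers are due to~\cite{ms23} at logarithmic
precision and to~\cite{chi25} at polynomial precision. Bounding a diagonal SSM
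by unrolling it into a sum of products is the idea of~\cite{mps24}, and we use
it unchanged. More recently, \cite{chi26} extends the logarithmic-precision
bound to a fixed number of feedback iterations, also rounding once after each
exact computation. The work~\cite{mjl+26} studies linear recurrent networks over
exact rationals. That setting does not cover the numbers used here, which can be
exponentially long when written as fractions.

\paragraph{Arithmetic in Threshold Circuits.}
Evaluating elementary functions by truncated series is
classical~\cite{rt92,hab02}, and our range reduction for $\exp$ is the usual
one, as in~\cite[Lemma 12]{chi25}. The closest precedent for
Lemma~\ref{lem:gap} is~\cite[Lemma 11]{chi25}. It rests on the same observation:
terms far below a nonzero partial sum matter only through the sign of their
total. Related observations drive correctly rounded summation in
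software~\cite{lef17} and gap theorems for sparse polynomials~\cite{cks99}. Our
addition is the identity, which moves this reasoning out of the circuit and
handles denominators at the same time.

\paragraph{Rounding and Expressiveness.}
The power of a network is known to depend on how it
rounds~\cite{llzm24,ncb26}. For instance, rounding lets Gated DeltaNet with
nonnegative eigenvalues recognize $(aa)^*$~\cite{pms26}.
Appendix~\ref{sec:step} shows an effect of this kind at the level of $\NC$. It
uses the familiar trick of rounding to a grid by adding and subtracting a large
constant; see, e.g., \cite{roo08}.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:circuits} states the one fact imported for the upper bounds.
Section~\ref{sec:floats} defines floating-point numbers, and
Section~\ref{sec:blocks} defines the models.

\paragraph{Notation.}
Logarithms are natural. A \emph{fraction} is a pair of binary integers with
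positive denominator, not necessarily in lowest terms. The precision $p\ge2$ and
all array dimensions are given in unary, so each may be any $\poly(n)$. The
symbol $\odot$ denotes the entrywise product.

\subsection{Circuit Complexity}\label{sec:circuits}

\begin{definition}[$\TC$ and $\NC$, \cite{bis90}]
A function is in $\TC$ if it has polynomial-size, constant-depth circuits of
$\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and
$\mathsf{MAJORITY}$ gates. For $\NC$, the fan-in is two and the depth is
logarithmic. Unless stated otherwise, we mean the $\DLT$-uniform classes
of~\cite{bis90}; uniform $\NC$ equals alternating logarithmic time.
\end{definition}

\begin{fact}[Integer arithmetic, \cite{hab02}; see Section 2 of~\cite{jer12}]
\label{fact:int}
The $\TC$ functions are closed under composition and under parallel application
to the entries of a list. They include list indexing and sorting, the sum and
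the product of a list of binary integers, comparison, and division with
remainder. Hence they include sums and products of lists of fractions, and
quotients, comparisons and floors of fractions.
\end{fact}

\subsection{Floating-Point Numbers}\label{sec:floats}

\begin{definition}[Floating-point numbers, Definition 9 in~\cite{chi25}]
The set $\F_p$ consists of the numbers $m2^e$, stored as pairs of binary
integers, with $|m|\in\{0\}\cup[2^{p-1},2^p)$ and $e\in[-2^p,2^p)$. For real
$x$, $\round_p(x)$ is the nearest element of $\F_p$. A tie goes to $0$ if $0$ is
a candidate, and otherwise to the even $m$.
\end{definition}

Let $\rd(x)$ be defined like $\round_p(x)$, but with $e$ ranging over all of
$\Z$. The midpoints between adjacent values of $\rd$ are called
\emph{breakpoints}. They are the numbers $m2^e$ with $m$ odd and
$2^p<|m|<2^{p+1}$. Let $\mu$ and $\Omega$ be the least and greatest positive
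elements of $\F_p$. The definitions give the following properties.
\begin{itemize}
\item[(R1)] $\rd(x)$ has the sign of $x$, and $\rd(2^cx)=2^c\rd(x)$ for $c\in\Z$.
\item[(R2)] $\rd$ is constant on any interval that avoids $0$ and all breakpoints.
\item[(R3)] If $|x|\le\mu/2$, then $\round_p(x)=0$. Otherwise $\round_p(x)$ is
$\rd(x)$ with its magnitude clamped to $[\mu,\Omega]$.
\item[(R4)] $|\rd(x)-x|\le|x|/(2^p+1)$, since for $x\in[1,2)$ the error is at
most $\min\{2^{-p},x-1\}$.
\end{itemize}

\subsection{Mamba Blocks}\label{sec:blocks}

The next two definitions are those of~\cite{cll+24}, with the dimensions named
so that all products are defined.

\begin{definition}[Selective SSM]\label{def:ssm}
The input is $U\in\F_p^{L\times N}$. The weights are a diagonal matrix with
entries $A_1,\dots,A_R$, a scalar $w$, and matrices
$W^B,P^B,W^C,P^C,W^\Delta,P^\Delta$, all over $\F_p$. Selection produces
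$B\in\F_p^{R\times N}$, $C\in\F_p^{D'\times R}$ and a scalar $\Delta$:
\[
B=W^BUP^B,\qquad C=W^CUP^C,\qquad
\Delta=\log(1+\exp w)\cdot(W^\Delta UP^\Delta).
\]
Discretization produces
\[
a_i=\exp(\Delta A_i),\qquad
\ov B_{i,j}=\big((\Delta A_i)^{-1}(a_i-1)\big)\cdot(\Delta B_{i,j}).
\]
In the \emph{recurrent form}, the output $Y\in\F_p^{L\times D'}$ is given by
\begin{equation}\label{eq:recur}
Z=U\ov B^\top,\qquad H_{0,i}=0,\qquad H_{t,i}=a_iH_{t-1,i}+Z_{t,i},\qquad
Y=HC^\top.
\end{equation}
In the \emph{convolution form}, it is given by
\[
\ov K_{d,j,k}=\sum_{i=1}^R C_{d,i}\,(a_i^k\,\ov B_{i,j}),\qquad
Y_{t,d}=\sum_{k=0}^{t-1}\sum_{j=1}^N\ov K_{d,j,k}\,U_{t-k,j}.
\]
\end{definition}

\begin{definition}[Mamba]\label{def:mamba}
Let $\SiLU(x)=x\cdot(1+\exp(-x))^{-1}$, applied entrywise. On input
$X\in\F_p^{L\times D}$, a Mamba block computes
\[
V=XW^{\mathrm{in}}+\mathbf 1_L(b^{\mathrm{in}})^\top,\qquad
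U_{t,j}=\SiLU\Big(\sum_{k=0}^{K-1}\sum_{d=1}^{D'}
W^{\mathrm{conv}}_{k,d,j}V_{t-k,d}\Big),
\]
where $V_{s,d}=0$ for $s\le0$. It applies a Selective SSM to $U$ to obtain $Y$,
and outputs
$(Y\odot\SiLU(V))\,W^{\mathrm{out}}+\mathbf 1_L(b^{\mathrm{out}})^\top$.
\end{definition}

\begin{definition}[Evaluation at precision $p$]\label{def:eval}
Each reciprocal, and each sum or product of two or more numbers, is performed
exactly and then rounded by $\round_p$. We set $0^{-1}=0$; any other convention
costs one test for zero. The array $H$ is the exact solution of the recurrence
in~\eqref{eq:recur}, with each entry rounded once. As in~\cite{chi25,cll+24},
$\exp$ and $\log$ are evaluated by fixed routines with relative error at most
$2^{-p}$, barring overflow and underflow. Lemma~\ref{lem:series} supplies them.
\end{definition}

\section{Complexity of SSM and Mamba}\label{sec:main}

Section~\ref{sec:gap} proves the identity, and Section~\ref{sec:sop} turns it
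into a circuit. Section~\ref{sec:series} applies the circuit to $\exp$ and
$\log$. Section~\ref{sec:bounds} applies it to the models.

\subsection{Closing Exponent Gaps}\label{sec:gap}

Suppose that we raise all terms below a large exponent gap, leaving the gap
fairly wide. If the terms above the gap cancel, we have only rescaled the sum.
If they do not cancel, the change is too small to affect the rounding.

\begin{lemma}[Gap closing]\label{lem:gap}
Let $S=\frac1Q\sum_{j=1}^M m_j2^{e_j}$, where $Q,m_j,e_j,b$ are integers with
$e_1\ge\dots\ge e_M$, $1\le Q\le2^b$ and $\sum_j|m_j|\le2^b$. Put $G=3b+p+2$ and
\[
c_i=\max\{0,\ e_i-e_{i+1}-G\},\qquad f_j=e_j+\sum_{i<j}c_i,\qquad
T_i=\frac1Q\sum_{j\le i}m_j2^{f_j}.
\]
Then
\[
\rd(S)=2^{-c}\rd(T_M),\qquad\text{where}\quad c=\sum_{i<M:\ T_i=0}c_i.
\]
\end{lemma}

\begin{proof}
We close the gaps one at a time, from the top. Let
\[
S_i=T_i+E_i,\qquad E_i=\frac{2^{c_1+\dots+c_{i-1}}}{Q}\sum_{j>i}m_j2^{e_j}.
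\]
Then $S_1=S$, $S_M=T_M$ and $S_{i+1}=T_i+2^{c_i}E_i$. If $T_i=0$, then
$\rd(S_{i+1})=2^{c_i}\rd(S_i)$ by (R1). It remains to show that
$\rd(S_{i+1})=\rd(S_i)$ when $T_i\ne0$.

We may assume that $c_i>0$ and $E_i\neq0$. By (R1), we may shift all exponents
so that $f_i=0$. Then $T_i$ is a nonzero multiple of $1/Q$, and $f_{i+1}=-G$
gives
\[
0<|E_i|\le|2^{c_i}E_i|\le2^{b-G}=2^{-2b-p-2}=:\epsilon.
\]
So $S_i$ and $S_{i+1}$ lie together in one of the intervals
$(T_i,T_i+\epsilon]$ and $[T_i-\epsilon,T_i)$. Since $|T_i|\ge2^{-b}$, all
points of that interval have magnitude above $2^{-b-1}$. A breakpoint $m2^e$ in
it would therefore have $e\ge-b-p-1$. Its distance from $T_i$ would be a nonzero
multiple of $2^{-b-p-1}/Q\ge2\epsilon$, which is impossible. Now (R2) gives
$\rd(S_{i+1})=\rd(S_i)$.
\end{proof}

\subsection{Rounded Sums of Products are in
\texorpdfstring{$\TC$}{TC0}}\label{sec:sop}

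A \emph{factor} is a number $r2^e$, given by a fraction $r$ and a binary integer
$e$. Fractions, elements of $\F_p$ and their reciprocals are all factors.

\begin{lemma}[Sums of products in $\TC$]\label{lem:sop}
Given $p$ and a list of lists of factors $x_{j,k}$, we can compute
$\round_p\big(\sum_j\prod_kx_{j,k}\big)$ in $\TC$.
\end{lemma}

\begin{proof}
Each of the following steps is in $\TC$ by Fact~\ref{fact:int}.
\begin{itemize}
\item In each product, multiply the fractions and add the exponents. Take the
product of all denominators as a common denominator $Q$, and sort the terms by
exponent. The sum $S$ now has the form of Lemma~\ref{lem:gap}, with $b$ the bit
length of $Q+\sum_j|m_j|$. Thus $G$ is polynomial in the input length.
\item Compute all $c_i$ and $f_j$. Since $0\le f_j-f_M\le MG$, every
$2^{-f_M}T_i$ is a sum of fractions of polynomial length. Compute these sums in
parallel, and obtain $c$ from those that vanish.
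\item Round the fraction $y=2^{-f_M}T_M$. If $y\neq0$, test the polynomially
many candidates for the $e$ with $2^{p-1}\le|y|2^{-e}<2^p$, and round $y2^{-e}$
to an integer by one division with remainder. By Lemma~\ref{lem:gap},
$\rd(S)=2^{f_M-c}\rd(y)$.
\end{itemize}
The same steps give the signs of $S\pm\mu/2$, so (R3) gives $\round_p(S)$.
\end{proof}

\subsection{Approximating Exponential and Logarithm in
\texorpdfstring{$\TC$}{TC0}}\label{sec:series}

The model takes logarithms only of numbers that are at least $1$. For these we
can use a series without cancellation.

\begin{lemma}[$\exp$ and $\log$ in $\TC$]\label{lem:series}
Let $\eta=2^{-2p-1}$. There are $\TC$ functions $\Exp(x)$, for $x\in\F_p$, and
$\Log(x)$, for $x\in\F_p$ with $x\ge1$. Each returns $\round_p(y)$ for some $y$
within relative error $\eta$ of $\exp x$ or $\log x$, respectively. Barring
overflow and underflow, the result has relative error at most $2^{-p}$.
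\end{lemma}

\begin{proof}
Let $q=3p+6$ and $\ell(v)=\sum_{j=1}^qv^j/j$. For $0\le v\le\frac12$, this
approximates $-\log(1-v)$ within relative error $2^{-q}$, because
$\sum_{j>q}v^j/j\le v^q\sum_{j\ge1}v^j/j$. In particular,
$\lambda=\ell(\frac12)\in[\frac12,\log2]$ approximates $\log2$ within this error.

For the logarithm, write $x=2^kr$ with $k\ge0$ and $1\le r<2$, and take
\[
y=k\lambda+\ell(1-1/r).
\]
Both summands are nonnegative, so the relative error is at most $2^{-q}$.

For the exponential, take $y=1$ if $|x|<2^{-q}$. If $|x|\ge2^{p+1}$, then
$\round_p(\exp x)$ is $\Omega$ or $0$, according to the sign of $x$. Otherwise
$x$ is a fraction of $O(p)$ bits. Put $k=\lfloor x/\lambda\rfloor$ and
$r=x-k\lambda\in[0,1)$, and take
\[
y=2^k\sum_{j=0}^{q-1}r^j/j!.
\]
The omitted tail of the series is at most $\exp(r)/q!\le2^{-q}\exp r$. Moreover,
$2^k\exp r=\exp(x+\delta)$ with $\delta=k(\log2-\lambda)$, and $|k|\le2^{p+2}$
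gives $|\delta|\le2^{-2p-4}$. So the relative error is at most
$2|\delta|+2^{-q}\le\eta$.

In both cases Fact~\ref{fact:int} computes $\lambda$, $k$ and $r$, and
Lemma~\ref{lem:sop} computes $\round_p(y)$. The last claim follows from (R4),
since $(1+\eta)\big(1+\frac1{2^p+1}\big)\le1+2^{-p}$.
\end{proof}

\subsection{Circuit Complexity Bounds for Selective SSM and Mamba}
\label{sec:bounds}

We now obtain Theorems 4.4 and 4.5 of~\cite{cll+24}. The weights are inputs to
the circuit, so one circuit family serves every choice of weights.

\begin{theorem}[Selective SSM in $\TC$]\label{thm:ssm}
Let the precision and all dimensions be at most $\poly(n)$. A $\DLT$-uniform
family of threshold circuits of constant depth and size $\poly(n)$ computes the
Selective SSM, in either form, from its input and weights.
\end{theorem}

\begin{proof}
Call a \emph{stage} the computation of an array of polynomial size whose entries
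each come from one application of Lemma~\ref{lem:sop} or
Lemma~\ref{lem:series}. The operands are constants, or entries of earlier arrays
located by arithmetic on the indices. By Fact~\ref{fact:int}, any constant
number of stages is in $\TC$.

Apart from the recurrence, Definition~\ref{def:ssm} is a fixed sequence of array
operations, each of which is a sum, a product, a reciprocal, $\exp$ or $\log$.
(A power $a_i^k$ is a product of $k<L$ factors.) Each operation is one stage.
The recurrence is also one stage, since solving it gives
\[
H_{t,i}=\round_p\Big(\sum_{s=1}^t Z_{s,i}\prod_{k=s+1}^t a_i\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Mamba in $\TC$]\label{thm:mamba}
The same bound holds for a Mamba block, and for any constant number of Mamba
blocks or Selective SSMs in sequence.
\end{theorem}

\begin{proof}
Definition~\ref{def:mamba} adds a fixed number of array operations of the same
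kinds. So the total number of stages is constant.
\end{proof}

\begin{remark}[Variants]
The proof is unchanged if $\Delta$, $B$ and $C$ depend on the token, as
in~\cite{gd23}: the last display then has $a_{k,i}$ in place of $a_i$. It is
also unchanged if a matrix product is rounded only at the end, or if $\Exp$ and
$\Log$ are replaced by other $\TC$ routines. Finally, Definition~A.3
of~\cite{cll+24} specifies addition and division by Chiang's guard-bit formulas.
Read literally, these add a term $2^e/8$ depending on a divisibility test, which
is one more summand in Lemma~\ref{lem:sop}.
\end{remark}

\section{Hardness}\label{sec:hard}

This section derives Theorem~5.1 of~\cite{cll+24} by the standard argument. A
\emph{tree} is a complete binary tree with bits at its leaves and a label
$\wedge$ or $\vee$ at each internal node.

\begin{fact}[$\NC$-hard problems, \cite{bus87,bar89,bis90}]\label{fact:hard}
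Evaluating a tree, and deciding whether a product of elements of $S_5$ is the
identity, are $\NC$-hard under $\TC$ reductions.
\end{fact}

For the first problem, the reduction outputs the computation tree of an
alternating logarithmic-time machine, padded to be complete.

A network family \emph{solves} a problem if it returns the answer when placed
between a $\TC$ encoding of the instance and a $\TC$ decoding of the output. Its
precision, dimensions and weights depend only on the instance length $n$. The
family is \emph{uniform} if they can be computed from $1^n$ in $\TC$.

\begin{theorem}[Hardness]\label{thm:hard}
Suppose $\TC\ne\NC$. No uniform family of Selective SSM or Mamba networks with
constantly many layers and $\poly(n)$ precision and dimensions solves the
Boolean formula value problem, arithmetic formula evaluation over a semiring
with $0\ne1$, or permutation composition. If the nonuniform classes differ, the
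same holds for arbitrary weights.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mamba}, a problem solved by such a family is in $\TC$. With
arbitrary weights it is in nonuniform $\TC$, by hard-wiring them. So it suffices
that the three problems are $\NC$-hard.

Fact~\ref{fact:hard} covers the first and the third. For the second, we reduce
from trees. If no nonempty sum $1+\dots+1$ is zero, replace $\vee,\wedge$ by
$+,\times$. Otherwise $-1$ exists, and we replace $\alpha\wedge\beta$ by
$\alpha\beta$ and $\alpha\vee\beta$ by $1-(1-\alpha)(1-\beta)$. In both cases
the value is nonzero exactly when the tree evaluates to $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A Mamba block is a constant number of rounds of rounded sums of products,
together with range reduction for $\exp$ and $\log$. Closing exponent gaps
reduces each such sum to integer arithmetic, and this proves the $\DLT$-uniform
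$\TC$ bound at polynomial precision. The three lemmas do not mention the
architecture, so they apply to any model built from these operations in
constantly many stages.

\begin{thebibliography}{LLZM24}

\bibitem[Bar89]{bar89}
D.~A. Barrington. Bounded-width polynomial-size branching programs recognize
exactly those languages in $\NC$. \emph{J. Comput. Syst. Sci.}, 38(1):150--164,
1989.

\bibitem[BIS90]{bis90}
D.~A.~M. Barrington, N.~Immerman, and H.~Straubing. On uniformity within $\NC$.
\emph{J. Comput. Syst. Sci.}, 41(3):274--306, 1990.

\bibitem[Bus87]{bus87}
S.~R. Buss. The Boolean formula value problem is in ALOGTIME. In \emph{STOC},
pages 123--131, 1987.

\bibitem[Chi25]{chi25}
D.~Chiang. Transformers in DLOGTIME-uniform $\TC$. \emph{Transactions on Machine
Learning Research}, 2025. arXiv:2409.13629.

\bibitem[Chi26]{chi26}
P.-H. Chiang. Bringing back state to state-space models. arXiv:2612.41031.

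\bibitem[CKS99]{cks99}
F.~Cucker, P.~Koiran, and S.~Smale. A polynomial time algorithm for Diophantine
equations in one variable. \emph{J. Symbolic Comput.}, 27(1):21--29, 1999.

\bibitem[CLL+24]{cll+24}
Y.~Chen, X.~Li, Y.~Liang, Z.~Shi, and Z.~Song. The computational limits of
state-space models and Mamba via the lens of circuit complexity.
arXiv:2412.06148, 2024.

\bibitem[GD23]{gd23}
A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state
spaces. arXiv:2312.00752, 2023.

\bibitem[GGR22]{ggr22}
A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured
state spaces. In \emph{ICLR}, 2022.

\bibitem[HAB02]{hab02}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold
circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.},
65(4):695--716, 2002.

\bibitem[Jer12]{jer12}
E.~Je\v{r}\'abek. Root finding with threshold circuits. \emph{Theoret. Comput.
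Sci.}, 462:59--69, 2012.

\bibitem[Lef17]{lef17}
V.~Lef\`evre. Correctly rounded arbitrary-precision floating-point summation.
\emph{IEEE Trans. Computers}, 66(12), 2017.

\bibitem[LLZM24]{llzm24}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. Chain of thought empowers transformers to
solve inherently serial problems. In \emph{ICLR}, 2024.

\bibitem[MJL+26]{mjl+26}
W.~Merrill, H.~Jiang, Y.~Li, A.~Lin, and A.~Sabharwal. Why are linear RNNs more
parallelizable? In \emph{ICML}, 2026. arXiv:2603.03612.

\bibitem[MPS24]{mps24}
W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space
models. In \emph{ICML}, 2024. arXiv:2404.08819.

\bibitem[MS23]{ms23}
W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of
log-precision transformers. \emph{TACL}, 11:531--545, 2023.

\bibitem[NCB26]{ncb26}
F.~Nowak, R.~Cotterell, and R.~Boumasmoud. An algebraic view of the expressivity
of recurrent language models. arXiv:2606.01765, 2026.

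\bibitem[PMS26]{pms26}
J.~Petty, W.~Merrill, and A.~Sabharwal. A fine-grained hierarchy and benchmark
for state tracking in language models. arXiv:2611.03094, 2026.

\bibitem[ROO08]{roo08}
S.~M. Rump, T.~Ogita, and S.~Oishi. Accurate floating-point summation part I:
Faithful rounding. \emph{SIAM J. Sci. Comput.}, 31(1):189--224, 2008.

\bibitem[RT92]{rt92}
J.~H. Reif and S.~R. Tate. On threshold circuits and polynomial computation.
\emph{SIAM J. Comput.}, 21(5):896--908, 1992.

\end{thebibliography}

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
This appendix justifies the treatment of the recurrence in
Definition~\ref{def:eval}. Section~\ref{sec:sum} evaluates a tree by rounded
additions. Section~\ref{sec:embed} carries out those additions inside the models.

\section{Rounding After Every Step}\label{sec:step}

By \emph{stepwise evaluation} we mean Definition~\ref{def:eval} with the
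recurrence replaced by
\[
H_{t,i}=\round_p\big(\round_p(a_iH_{t-1,i})+Z_{t,i}\big).
\]

\subsection{Evaluating a Tree by Rounded Additions}\label{sec:sum}

\begin{lemma}[Sequential summation]\label{lem:sum}
Given a tree of depth $d\ge1$ with value $v$, let $p=2d+8$ and $L=2^d(3d+1)$. We
can compute in $\TC$ multiples $u_1,\dots,u_L\in\F_p$ of $\frac12$, each of
magnitude below $2^{p+d}$, such that $s_0=0$ and $s_t=\rd(s_{t-1}+u_t)$ give
$s_L=2^dv$.
\end{lemma}

\begin{proof}
Let $\kappa_j=3\cdot2^{p+j-2}$. For $i=1,\dots,2^d$, write the $i$-th leaf bit,
followed by one triple for each $j=1,\dots,d$. If $2^j$ does not divide $i$, the
triple is $(0,0,0)$. Otherwise $i$ is the last leaf below a node of height $j$,
and the triple is $(\pm2^{j-2},\kappa_j,-\kappa_j)$, with $+$ for $\vee$ and $-$
for $\wedge$. Apart from the zero triples, this lists the nodes in postorder.

Consider a subtree of height $j$ and value $v'$. We claim that if its segment is
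entered with a multiple $s$ of $2^j$ in $[0,2^d-2^j]$, then it is left with
$s+2^jv'$. This is clear for a leaf. At an internal node whose children have
values $v_1,v_2$, induction and one exact addition give
\[
s+2^j\Big(\frac{v_1+v_2}2\pm\frac14\Big),
\]
a multiple of $\frac12$ of magnitude below $2^{d+1}$. The values of $\rd$ in
$[2^{p+j-1},2^{p+j}]$ are the multiples of $2^j$, and $\kappa_j$ is the midpoint
of this interval. So adding and then subtracting $\kappa_j$ rounds the bracket
to the nearest integer. That integer is $v_1\vee v_2$ for the sign $+$, and
$v_1\wedge v_2$ for the sign $-$.
\end{proof}

\subsection{Embedding in Selective SSM and Mamba}\label{sec:embed}

\begin{proposition}[Stepwise evaluation is $\NC$-hard]\label{prop:step}
Stepwise evaluation of one Selective SSM, or of one Mamba block, is $\NC$-hard
under $\TC$ reductions. This holds with three channels, $R=1$, precision
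$O(\log L)$ and uniform weights, for any routines $\Exp,\Log$ with the accuracy
$\eta$ of Lemma~\ref{lem:series}, including correctly rounded ones.
\end{proposition}

\begin{proof}
Take $p\ge10$, $L$ and $u_t$ from Lemma~\ref{lem:sum}, and put
$x_t=2^{L+p-t}u_t$. Row $t$ of the input is
\[
\big(2^p,\ \max\{x_t,0\},\ \max\{-x_t,0\}\big).
\]
We choose weights that give $a_1=\frac12$ and $Z_{t,1}=x_t$. We use three times
that
\begin{equation}\label{eq:pow}
\rd\big(2^k(1+\delta)\big)=2^k\qquad\text{whenever }
-\tfrac12\,2^{-p}<\delta<2^{-p}.
\end{equation}
The selection matrices read only the entry $U_{1,1}=2^p$, so we may prescribe
$B$, $C$ and $W^\Delta UP^\Delta$.
\begin{itemize}
\item Let $w=2^{p-1}$. Then $1+\Exp(w)$ rounds to $\Exp(w)$, whose logarithm is
within $2^{1-p}$ of $w$. By~\eqref{eq:pow}, $\Log$ returns $w$. Prescribing
$W^\Delta UP^\Delta=1/w$ gives $\Delta=1$.
\item Let $A_1=\rd(2^{-p-2}-\lambda)$, with $\lambda$ and $q$ as in the proof of
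Lemma~\ref{lem:series}. This rounding errs by at most $2^{-p-1}$, so
$A_1+\log2\in[-\frac142^{-p},\ \frac342^{-p}+2^{-q}]$. By~\eqref{eq:pow},
$a_1=\frac12$.
\item The computed value $\gamma$ of $A_1^{-1}(a_1-1)\approx1/(2\log2)$ lies in
$(0.71,0.73)$. Let $\beta=\rd((1+2^{-p-2})/\gamma)\in[1,2)$. Then
$|\gamma\beta-1-2^{-p-2}|<0.73\cdot2^{-p}$, so $\gamma\beta$ rounds to $1$
by~\eqref{eq:pow}. Prescribing $B=(0,\beta,-\beta)$ gives $\ov B=(0,1,-1)$ and
$Z_{t,1}=x_t$.
\end{itemize}
These weights depend only on $d$, and Lemma~\ref{lem:sop} computes them. Since
$L\le2^{p-7}$, the recurrence neither overflows nor underflows. By (R1) and
induction, $H_{t,1}=2^{L+p-t}s_t$. With $C=(1,1,1)^\top$, we get
$Y_{L,1}=2^{p+d}v$.

For Mamba, take identity projections, zero biases and the identity kernel with
$K=1$. Every input entry $x$ is $0$ or at least $2^{p-1}$, and in the second
case $1+\Exp(-x)$ rounds to $1$. Thus $\SiLU$ fixes every entry, and the SSM
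receives the input above. The output entry $(L,1)$ is then $2^{2p+d}v$.

In both models the output reveals $v$, so Fact~\ref{fact:hard} completes the
proof.
\end{proof}

\end{document}
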